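\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\operatorname{E}}
\newcommand{\KK}{\mathbb{K}}

\title{Uniqueness of Butterfly-Optimal Bounded-Coefficient FFTs\\
and a Twiddle Factor Tradeoff for\\ Unitary Root-of-Unity Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haynal and Haynal found the lowest operation counts of small fast Fourier
transforms (FFTs) by fixing the usual power-of-two flowgraph and searching the
family of its valid twiddle factors. Their method does not tell us whether a
different flowgraph could do better. The classical determinant and entropy
bounds allow any flowgraph, but they do not detect twiddle factors.

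This paper proves two results for the exact discrete Fourier transform (DFT) of
size $n=2^m$, with arbitrary wiring. First, a circuit with coefficients of
modulus at most one that uses the minimum number $nm/2$ of two-input, two-output
gates must belong to that family, with twiddle factors of modulus one. Hence the
optimum of the family is the optimum of all in-place programs made of butterflies
and modulus-one multiplications. Second, a unitary circuit made of $n(m+e)/2$
normalized butterflies and of multiplications by roots of unity needs
$\Omega(nm/(e+1))-O(n)$ nontrivial multiplications, however much memory it uses.
When stages are counted and extra memory is allowed, this tradeoff is tight: with
$m+e$ butterfly stages, $0\le e\le m$, the fewest twiddle stages is
$\Theta(m/(e+1))$.
\end{abstract}

\section{Introduction}

The FFT of Cooley and Tukey~\cite{ct} computes a DFT of size $n=2^m$ with $nm/2$
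butterflies, separated by multiplications by constants called \textbf{twiddle
factors}. For decades, progress on its count of real operations, or FLOPs, came
from better choices of these constants. The split-radix~\cite{yavne} needs about
$4nm$ FLOPs, and Van Buskirk's algorithm and the tangent
FFT~\cite{lvb,jf,bernstein} need about $\frac{34}{9}nm$. More recent work also
changes the additions. Alman and Rao~\cite{ar} reached $\frac{15}{4}nm$, and with
unrestricted complex coefficients $O(nm^{1-\delta})$ operations are now known to
suffice for a small $\delta>0$~\cite{openai,yaoliu}. A lower bound of order $nm$
must therefore restrict the model in some way.

Haynal and Haynal~\cite{hh} imposed two restrictions. They required every twiddle
factor to be an $n^{th}$ root of unity, and they fixed the flowgraph shared by the
common power-of-two FFTs. They described all valid twiddle factors on that
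flowgraph and searched the resulting family with a Satisfiability Modulo Theories
(SMT) solver. For $n=256$ they found the minimum to be 6616 FLOPs. The properties
of the flowgraph were assumptions, observed in known algorithms. This leaves two
questions. Is that flowgraph forced? And can a different one, perhaps with a few
more butterflies, avoid most of the multiplications?

The lower bounds that allow arbitrary wiring do not answer these questions.
Morgenstern~\cite{morgenstern} used determinants to prove a bound of $nm/2$ when
coefficients have modulus at most one. Ailon~\cite{ailon} used entropy to prove
the same bound for unitary $2\times2$ gates. Papadimitriou~\cite{papa} bounded
the additions when each input has a single path to each output. Each of these
bounds is also met by the Walsh--Hadamard transform, which has no twiddle
factors. In the other direction, $O(n)$ multiplications suffice for the DFT if
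rational linear operations are free~\cite{winograd,hb}. A superlinear bound on
multiplications has to take the rest of the circuit into account.

This paper addresses both questions. For the first, we classify the circuits that
attain the bounds of Morgenstern and Ailon, counting a butterfly as one gate. In
both models they are the members of the family of~\cite{hh}, extended to twiddle
factors of any angle (Theorems~\ref{thm:unique} and~\ref{thm:uniqueunitary}). An
in-place program of butterflies and modulus-one multiplications always attains
Morgenstern's bound. So the search in~\cite{hh} found the lowest FLOP count of all
such programs, and not only of those on one flowgraph (Theorem~\ref{thm:inplace}).

For the second question, we consider exact unitary circuits built from normalized
butterflies and roots of unity, with any amount of memory. We show that a circuit
with $n(m+e)/2$ butterflies has at least
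\[
 \frac n2\left\lfloor\frac{m-2}{112e+200}\right\rfloor
\]
multiplications by roots of unity whose order is divisible by 16
(Theorem~\ref{thm:tradeoff}). This is superlinear in $n$ whenever the number of
butterflies is within a factor $1+o(1)$ of the minimum. It follows that, in this
model, the DFT needs $\Omega(n\sqrt{\log n})$ more operations than the
Walsh--Hadamard transform. We know of no earlier published bound that separates
the two by a superlinear amount without fixing the flowgraph. The corresponding
bound on stages is tight up to a constant factor when extra memory is allowed
(Theorem~\ref{thm:stages}). We do not show that the bound on the number of
multiplications is tight for growing $e$, and its constants make it an asymptotic
statement only.

The rest of this section fixes the models. Section~\ref{sec:unique} proves
uniqueness for bounded coefficients. Section~\ref{sec:tradeoff} treats unitary
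circuits and proves the tradeoff. Section~\ref{sec:results} converts both results
to FLOP counts, and Section~\ref{sec:conclusions} lists what remains open.

\subsection{Definitions}

Let $n=2^m$ with $m\ge3$, and write $\omega_N=\exp(-2\pi i/N)$ and
$\omega=\omega_n$. The DFT takes $a_0,\dots,a_{n-1}$ to
\[
 X(k)=\sum_{j=0}^{n-1}a_j\omega^{jk},\qquad 0\le k<n.
\]
Its matrix $F$ has $|\det F|=2^{nm/2}$, and every entry of $F^{-1}$ has modulus
$1/n$. All circuits in this paper compute exactly.

For $0\le t\le m$, $0\le b<2^{m-t}$ and $0\le r<2^t$, put
\[
 \varphi(t,b,r)=\sum_{j\equiv b\ (\mathrm{mod}\ 2^{m-t})}a_j\,\omega^{(j-b)r}.
\]
Then $\varphi(0,j,0)=a_j$ and $\varphi(m,0,k)=X(k)$. For $t\ge1$ and
$r'=r\bmod 2^{t-1}$,
\begin{equation}
 \varphi(t,b,r)=\varphi(t-1,b,r')+\omega^{r2^{m-t}}\varphi(t-1,b+2^{m-t},r').
 \label{eq:standard}
\end{equation}

\begin{definition}
The \textbf{standard flowgraph} has a node for each triple $(t,b,r)$. Its left and
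right parents are the two triples on the right of Equation~\ref{eq:standard}. A
\textbf{member of the family} is given by a nonzero number $c(nd)$ for each node
$nd$, with $c=1$ on the inputs, and it computes $c(nd)\varphi(nd)$ at $nd$. The
twiddle factors on the edges from the left parent $lp$ and right parent $rp$ are
then
\[
 c(nd)/c(lp)\qquad\text{and}\qquad\omega^{r2^{m-t}}c(nd)/c(rp),
\]
and a last twiddle factor removes $c(nd)$ at each output. If a multiple
$\lambda F$ is being computed, that last factor is $\lambda/c(nd)$.
\end{definition}

In the terms of~\cite{hh}, node $(t,b,r)$ has stride $2^{m-t}$, base $b$ and weight
stride $r2^{m-t}$, and $c(nd)=\omega^{W_b}$ gives its weight on base. The family
searched there consists of the members with every $W_b$ an integer.

\begin{example}
For $n=8$, node $(2,1,3)$ has stride 2, base 1 and weight stride 6. In every member
of the family it holds a multiple of $a_1+a_3\omega^6+a_5\omega^4+a_7\omega^2$.
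\end{example}

\begin{definition}
A \textbf{bounded circuit} starts with $n$ input nodes and applies a sequence of
\textbf{gates}. A gate reads any two existing nodes $p$ and $q$, possibly equal,
and creates two nodes
\[
 x=\alpha p+\beta q,\qquad y=\gamma p+\delta q,\qquad
 |\alpha|,|\beta|,|\gamma|,|\delta|\le1 .
\]
Its flowgraph has an edge from each of $p,q$ to each of $x,y$. A node may be read
any number of times, or never. The circuit computes the DFT if each $X(k)$ equals
some node times a constant $u_k$ with $|u_k|\le1$.
\end{definition}

A lone addition counts as a whole gate here. We are counting butterflies, and not
individual additions.

\begin{definition}
A \textbf{unitary circuit} has any finite number of registers. At the start, $n$
of them hold the inputs and the others hold zero. Each step is either a
\textbf{gate}, which applies a unitary $2\times2$ matrix to two registers, or the
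multiplication of one register by a constant of modulus one. The circuit computes
the DFT if $n$ designated registers finally hold the values $X(k)/\sqrt n$. The
\textbf{normalized butterfly} is the gate $(p,q)\mapsto(p+q,p-q)/\sqrt2$.
\end{definition}

\section{The Flowgraph of a Circuit with Fewest Butterflies}
\label{sec:unique}

In this section we show that a bounded circuit with $nm/2$ gates has no freedom in
its wiring. We first show that the standard flowgraph follows from a condition on
paths, and then derive that condition from the number of gates.

\subsection{Single Paths}

Call a circuit \textbf{in-place} if it keeps a set of $n$ current nodes, beginning
with the inputs and ending with the output nodes, and each gate replaces the two
distinct current nodes it reads by the two it creates. The next argument is of the
same kind as Papadimitriou's analysis of single-path circuits~\cite{papa}.

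\begin{prop}
Suppose an in-place circuit with nonzero complex coefficients computes $\lambda F$,
where $\lambda\ne0$. Suppose each input is joined to each output by exactly one
path, and that this path has $m$ edges. Then the circuit is a member of the family.
\label{prop:single}
\end{prop}

\begin{proof}
Fix a node $nd$. Let $A$ be the set of indices of the inputs that reach it, and $D$
the set of indices of the outputs that it reaches. All paths from inputs to $nd$
have one length $t$, and all paths from $nd$ to outputs have length $m-t$. Paths
branch in two at every gate in both directions, and different branches have
different ends. Hence $|A|=2^t$ and $|D|=2^{m-t}$.

Write $nd=\sum_{j\in A}f(j)a_j$. For $j\in A$ and $k\in D$ the only path from $j$
to $k$ passes through $nd$, so $\omega^{jk}=f(j)g(k)$ for some function $g$. It
follows that
\[
 (j-j')(k-k')\equiv0\pmod n\qquad\text{for all }j,j'\in A\text{ and }k,k'\in D.
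\]
Let $2^d$ be the greatest common divisor of $n$ and all the differences $j-j'$.
Then $A$ lies in one residue class modulo $2^d$, and $D$ lies in one residue class
modulo $2^{m-d}$. The sizes of $A$ and $D$ force $d=m-t$, and force both sets to be
full classes. Let $b$ and $r$ be their least elements, and label the node
$(t,b,r)$. Taking $k=r$ gives $f(j)=f(b)\omega^{(j-b)r}$, so
$nd=f(b)\varphi(t,b,r)$.

For fixed $t$ the sets $A\times D$ partition the $n^2$ pairs $(j,k)$, so each label
occurs exactly once. The parents of $nd$ divide $A$ between them, and both reach
all of $D$. Their labels are therefore those in Equation~\ref{eq:standard}. The
circuit is the member with $c(nd)=f(b)$.
\end{proof}

\subsection{Sums of Minors}

Morgenstern~\cite{morgenstern} follows the largest minor through a circuit. We
follow a sum of minors, which obeys the same bound and carries more information.

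\begin{definition}
For a list $S$ of at most $n$ nodes, form the $|S|\times n$ matrix of their
coefficients on $a_0,\dots,a_{n-1}$. The \textbf{minor sum} $\|S\|$ is the sum of
the absolute values of its $|S|\times|S|$ minors. It is zero if a node is repeated.
We write $S+x$ and $S-x$ for adding and removing a node.
\end{definition}

\begin{prop}
If all nodes of $S$ exist after $t$ gates of a bounded circuit, then
$\|S\|\le2^t$.
\label{prop:minors}
\end{prop}

\begin{proof}
A list of distinct inputs has minor sum 1. Let gate $t$ create $x,y$ from $p,q$,
and let $S_0$ be a list of earlier nodes. Minors are multilinear and alternating in
their rows, so
\begin{align}
 \|S_0+x\|,\ \|S_0+y\|&\le\|S_0+p\|+\|S_0+q\|,\label{eq:one}\\
 \|S_0+x+y\|&=|\alpha\delta-\beta\gamma|\;\|S_0+p+q\|.\label{eq:two}
\end{align}
Since $|\alpha\delta-\beta\gamma|\le2$, the claim follows by induction.
\end{proof}

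We say that $S$ is \textbf{tight at time $t$} if its nodes exist after $t$ gates
and $\|S\|=2^t$. For $t\ge1$, such a list must contain a node created by gate $t$.

\begin{example}
Let the first gate create $x=a_0+a_0$. The list $S=(x,a_1,\dots,a_{n-1})$ is tight
at time 1, so the determinant cannot tell this gate from a butterfly. But $S-x$ is
not tight. After a true butterfly, the list of current nodes stays tight when any
one node is removed.
\end{example}

\subsection{Uniqueness}

\begin{theorem}
A bounded circuit for the size-$n$ DFT has at least $nm/2$ gates. It has exactly
$nm/2$ gates if and only if it is a member of the family with $|c(nd)|=1$ at every
node. If in addition all its coefficients are $n^{th}$ roots of unity, so is every
$c(nd)$.
\label{thm:unique}
\end{theorem}

\begin{proof}
Let the circuit have $B$ gates, and let $O$ be the list of its $n$ output nodes.
Each cofactor of $F$ has modulus $|\det F|/n$, and each row has $n$ cofactors.
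Since $|u_k|\le1$,
\begin{equation}
 \|O\|\ge2^{nm/2}\qquad\text{and}\qquad\|O-z\|\ge2^{nm/2}\quad\text{for all }z\in O.
 \label{eq:outputs}
\end{equation}
Property~\ref{prop:minors} gives $B\ge nm/2$, which is Morgenstern's bound. Now
assume $B=nm/2$. Then all the lists in Equation~\ref{eq:outputs} are tight, and
every $|u_k|=1$. We proceed in two steps.

First, we show that the circuit is in-place. We construct, for
$t=B,B-1,\dots,0$, a list $O_t$ of $n$ nodes such that $O_t$ and all the lists
$O_t-z$ are tight at time $t$. Start with $O_B=O$. Given $O_t$, let gate $t$ create
$x,y$ from $p,q$. The list $O_t$ contains one of $x,y$, and it still does after any
one node is removed. So it contains both. Write $O_t=S_0+x+y$ and define
$O_{t-1}=S_0+p+q$.

By Equation~\ref{eq:two}, $|\alpha\delta-\beta\gamma|=2$ and $O_{t-1}$ is tight at
time $t-1$. In particular its nodes are distinct. The same equation shows that
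$O_{t-1}-z$ is tight for each $z\in S_0$. Finally $S_0+x=O_t-y$ is tight, so by
Equation~\ref{eq:one} both $S_0+p$ and $S_0+q$ are tight at time $t-1$. This
completes the construction. The list $O_0$ consists of the inputs, and the $O_t$
are the current nodes of an in-place circuit.

Second, we count paths. The equality $|\alpha\delta-\beta\gamma|=2$ forces all four
coefficients of each gate to have modulus one, with $\alpha\delta=-\beta\gamma$.
The inverse of the gate's matrix is then half of its conjugate transpose. For a
path $\pi$ from input $j$ to output $k$, let $|\pi|$ be its number of edges and
$w(\pi)$ the product of its coefficients, including $u_k$. Running the circuit
forward and backward gives
\[
 F_{kj}=\sum_{\pi:j\to k}w(\pi),\qquad
 (F^{-1})_{jk}=\sum_{\pi:j\to k}\overline{w(\pi)}\,2^{-|\pi|}.
\]
By the triangle inequality,
\begin{equation}
 \frac1n\le\sum_{\pi:j\to k}2^{-|\pi|}.\label{eq:walk}
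\end{equation}
The right side is the probability that a walk backward from output $k$, choosing
each parent by a fair coin, ends at input $j$. Both sides sum to 1 over $j$, so
equality holds in Equation~\ref{eq:walk} for every pair. Hence all paths from $j$
to $k$ have the same $w(\pi)$, and their number is $|F_{kj}|=1$. Equality in
Equation~\ref{eq:walk} then gives $|\pi|=m$.

By Property~\ref{prop:single} the circuit is a member of the family. Each $c(nd)$
is the product of the coefficients on one path, which gives both statements about
its value. Conversely, nodes $(t,b,r)$ and $(t,b,r+2^{t-1})$ have the same parents,
so a member with all $|c(nd)|=1$ is a bounded circuit with $nm/2$ gates.
\end{proof}

\section{Trading Butterflies for Twiddle Factors}
\label{sec:tradeoff}

With extra gates, an input can reach an output along many paths, and their
contributions can cancel. No single path need resemble a path of the FFT. In this
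section we show that a unitary circuit whose multipliers are roots of unity still
contains a well-spread system of paths that do. We then show that these paths must
meet twiddle factors at short intervals.

\subsection{Angles and Correct Paths}

Let $\KK$ be the field generated over $\mathbb{Q}$ by $\omega_8$ and all roots of
unity of odd order. It contains $i$ and $\sqrt2$. If $N\ge8$ is a power of two, the
degree formula for cyclotomic fields shows that
$1,\omega_N,\dots,\omega_N^{N/8-1}$ is a basis of $\KK(\omega_N)$ over $\KK$.

\begin{definition}
A \textbf{root-of-unity circuit} is a unitary circuit whose gates have entries in
$\KK$ and whose multipliers are roots of unity, of any order.
\end{definition}

Every circuit of normalized butterflies and roots of unity is of this kind.
Allowing the other gates over $\KK$ only strengthens the lower bound.

\begin{definition}
Write a root of unity as $\kappa\,\omega_N^p$, where $\kappa$ has odd order and $N$
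is a power of two. Its \textbf{angle} is $p/N$ modulo $1/8$. It is \textbf{costly}
if its angle is nonzero, that is, if its order is divisible by 16.
\end{definition}

Angles add under multiplication, and $\omega^{jk}$ has angle $jk/n$.

\begin{definition}
The gates acting on a register cut its history into \textbf{wires}. The angle of a
wire is the sum of the angles of the multipliers applied along it. A \textbf{path}
of length $L$ is a sequence of wires $w_0,\dots,w_L$ in which each wire leaves the
gate that the previous one enters. A path from input $j$ to output $k$ is
\textbf{correct} if the angles of its wires sum to $jk/n$ modulo $1/8$.
\end{definition}

\subsection{Routing Along Correct Paths}

We follow a random token through the circuit. Moving a token so that its
distribution matches squared amplitudes is the idea of hidden-variable
dynamics~\cite{aaronson}. We apply it to coordinates over $\KK$, on which a root of
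unity acts as a shift. Catalytic embeddings of quantum circuits~\cite{amy} use a
similar change of scalars.

\begin{theorem}
Every unitary circuit for the DFT has a random path $\Gamma$, from an input $J$ to
an output $K$, with the following properties.
\begin{enumerate}
\item[(a)] The pair $(J,K)$ is uniform over all $n^2$ pairs.
\item[(b)] Each wire lies on $\Gamma$ with probability at most $1/n$.
\item[(c)] In a root-of-unity circuit, $\Gamma$ is always correct.
\end{enumerate}
\label{thm:routing}
\end{theorem}

\begin{proof}
Consider a root-of-unity circuit first. Choose a power of two $N\ge n$ such that
all multipliers lie in $\KK(\omega_N)$. Choose $J$ uniformly, and run the circuit
with $a_J=1$ and all other inputs zero. At every moment each register has a unique
expansion
\[
 z=\sum_{0\le p<N/8}z_p\,\omega_N^p,\qquad z_p\in\KK .
\]
Call $|z_p|^2$ the mass of the register at position $p$.

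A gate on registers $z,z'$ applies its matrix to each pair $(z_p,z'_p)$ separately.
It therefore preserves $|z_p|^2+|z'_p|^2$ for each $p$. A multiplier of angle $q/N$
moves the mass at position $p$ to position $p+q$ modulo $N/8$, because
$\omega_N^{N/8}=\omega_8$ lies in $\KK$ and has modulus one.

Place a token in register $J$ at position 0. At a multiplier, move it with its
mass. At a gate on its register, keep its position $p$, and send it to one of the
two registers with probabilities proportional to their new masses at $p$. By
induction, the probability given $J$ of finding the token at any register and
position equals the mass there. Let $\Gamma$ be the sequence of wires it visits.

At the end, output $k$ holds $\omega^{Jk}/\sqrt n$. Since $\sqrt n\in\KK$, this
register has mass $1/n$, all at the position $p$ with $p/N\equiv Jk/n$ modulo
$1/8$. These $n$ masses account for all the probability. The position of the token
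records the sum of the angles it has passed, so (a) and (c) follow.

For (b), fix a moment on a wire and let $z^{(j)}$ be the value there when $J=j$.
The automorphisms $\sigma$ of $\KK(\omega_N)$ over $\KK$ send $\omega_N$ to
$\eta\omega_N$, where $\eta$ runs over the $(N/8)^{th}$ roots of unity. By
Parseval's identity,
\[
 \sum_j\sum_p|z_p^{(j)}|^2=\frac8N\sum_\sigma\sum_j|\sigma(z^{(j)})|^2 .
\]
Applying $\sigma$ to the circuit leaves the gates unchanged and takes roots of
unity to roots of unity. So the numbers $\sigma(z^{(j)})$ form part of a row of a
unitary matrix, and the right side is at most 1. The wire is visited with
probability $1/n$ times the left side.

For a general unitary circuit, use a single position with mass $|z|^2$. The same
argument gives (a) and (b).
\end{proof}

\begin{example}
With $N=16$, the value $(1+\omega_{16}^3)/2$ expands as
$\frac12+\frac{\omega_8}{2}\omega_{16}$. It has mass $1/4$ at each of its two
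positions, although its squared modulus is about $0.69$. Contributions with
different angles do not interfere.
\end{example}

Let $L$ be the length of $\Gamma$. Two wires enter each gate, so in a circuit with
$B$ gates,
\begin{equation}
 \E L\le 2B/n.\label{eq:length}
\end{equation}
This already settles the case of equality in Ailon's bound~\cite{ailon}. From here
on, $H$ denotes Shannon entropy in bits.

\begin{theorem}
A unitary circuit for the size-$n$ DFT, with arbitrary complex entries, has at
least $nm/2$ gates. If it has exactly $nm/2$, then no gate touches an extra
register, and the circuit is a member of the family with $|c(t,b,r)|=2^{-t/2}$.
\label{thm:uniqueunitary}
\end{theorem}

\begin{proof}
The maximal paths $\pi$ from a fixed input satisfy $\sum_\pi2^{-|\pi|}=1$. By
Gibbs' inequality and Equation~\ref{eq:length},
\[
 m=H(K\mid J)\le H(\Gamma\mid J)\le\E L\le2B/n .
\]
Suppose $B=nm/2$. Equality on the right means that every wire entering a gate is
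visited with probability $1/n$. The first wire of an extra register is never
visited, so no gate touches such a register. Equality in the middle means that,
given $J$, every maximal path $\pi$ from $J$ has probability $2^{-|\pi|}$. Equality
on the left means that $J$ and $K$ determine the path. So each input has exactly
one path to each output, and its length is $m$.

Absorb the multipliers into the gates and outputs. No coefficient is zero, because
$F$ has no zero entry. Property~\ref{prop:single} now applies. The coefficient
vector of each node has norm one, which gives $|c(t,b,r)|=2^{-t/2}$.
\end{proof}

\subsection{Windows Without Costly Twiddle Factors}

For $s<t$, we say that a path is \textbf{free between $s$ and $t$} if its wires
$w_x$ with $s<x<t$ all have angle zero.

\begin{example}
In the standard flowgraph, take inputs $j,j'$ with $j-j'=2^{m-t}$ and outputs
$k,k'$ with $k-k'=2^s$. The two paths from either input agree up to $w_s$, and the
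two paths to either output agree from $w_t$ on. If all four paths are free between
$s$ and $t$, the alternating sum of their angles is zero. It also equals
$(j-j')(k-k')/n=2^{s-t}$ modulo $1/8$. Hence $t-s\le3$.
\end{example}

An arbitrary circuit comes with no such pattern of shared wires. The next theorem
recovers enough of the pattern from the lengths of the paths alone. Its proof uses
conditionally independent copies, as in the entropy method of additive
combinatorics~\cite{tao}. We write $y^+=\max(y,0)$. For an integer $d$, we write
$\nu(d)$ for the largest $y\le m$ such that $2^y$ divides $d$.

\begin{theorem}
Let $0\le s<t\le m$ and $g\ge0$ be integers. Suppose that, in a root-of-unity
circuit, at least $n^2/4$ pairs $(j,k)$ are joined by a correct path that is free
between $s$ and $t$ and has length at least $t$ and at most $m+g$. Then
\[
 t-s\le14g+87 .
\]
\label{thm:window}
\end{theorem}

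\begin{proof}
Select one such path for each of these pairs. Within this proof, $\Gamma$ is a
uniformly random selected path, with ends $J$ and $K$. The ends determine the path,
so $H(\Gamma)=H(J,K)\ge2m-2$.

For $x\in\{s,t\}$, let $P_x=(w_0,\dots,w_x)$ be the prefix of $\Gamma$ and
$R_x=(w_x,\dots,w_L)$ its suffix. A path makes one binary choice at each gate,
whether it is traced forward or backward. This gives two counts.
\begin{itemize}
\item $P_x$ has at most $2^{m+x}$ values, and at most $2^x$ once $w_x$ is known.
\item $R_x$ has at most $2^{2m+g-x+1}$ values, since it is given by $K$ and a
string of at most $m+g-x$ backward choices. It has at most $2^{m+g-x}$ values once
$w_x$ is known, since its strings of forward choices are prefix-free.
\end{itemize}
Put $Z=K\bmod2^s$ and $Y=J\bmod2^{m-t}$. In the standard flowgraph, $P_s$ determines
$Z$ and $R_t$ determines $Y$. The first two steps show that this remains nearly
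true, and the third combines them.

\medskip
\emph{Step 1: the prefix nearly determines $Z$.}
Let $\Gamma'$ be a copy of $\Gamma$ that has the same $P_s$ and is independent of
$\Gamma$ given $P_s$. Primes refer to $\Gamma'$. Note that $J'=J$, and put
$v=\nu(K-K')$.

If $d$ selected paths share a prefix, they have $d$ different outputs. Given that
prefix, $v\ge y$ thus has probability at most $2^{m-y}/d$. The prefix itself has
probability at most $d/2^{2m-2}$. Summing over the prefixes gives
$\Pr(v\ge y)\le2^{s+2-y}$, and hence
\begin{equation}
 \E(v-s)^+\le\sum_{y\ge1}\min(1,2^{2-y})=3.\label{eq:vupper}
\end{equation}

Both paths are correct, they share $P_s$, and they are free between $s$ and $t$. So
for either $x=s$ or $x=t$, the pair $(R_x,R'_x)$ determines $K$, $K'$ and the
difference of angles $J(K-K')/n$ modulo $1/8$. That leaves at most $2^{v+3}$ values
for $J$. Therefore $H(J,K,K')\le H(R_x,R'_x)+\E v+3$. On the other hand,
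\[
 H(J,K,K')=H(\Gamma,\Gamma')=2H(\Gamma)-H(P_s)\ge3m-s-4 .
\]
Together these give
\begin{equation}
 H(R_x,R'_x)\ge3m-s-7-\E v\qquad\text{for }x\in\{s,t\}.\label{eq:key}
\end{equation}
The suffixes $R_s$ and $R'_s$ begin with the same wire, so the counts above give
$H(R_s,R'_s)\le3m+2g-2s+1$. By Equation~\ref{eq:key}, $\E v\ge s-2g-8$. With
Equation~\ref{eq:vupper} we obtain
\[
 \E(s-v)^+=s-\E v+\E(v-s)^+\le2g+11 .
\]
The $s$-bit numbers $Z$ and $Z'$ differ only in their top $y=(s-v)^+$ bits. Given
$Z$, we can encode $Z'$ by writing $y$ in unary and then those bits. This is a
prefix-free code of length $2y+1$, so
\begin{equation}
 H(Z'\mid Z)\le4g+23.\label{eq:Z}
\end{equation}

\medskip
\emph{Step 2: the suffix nearly determines $Y$.}
Let $\Gamma''$ be a copy of $\Gamma$ that has the same $R_t$ and is independent of
$\Gamma$ given $R_t$. Put $u=\nu(J-J'')$. Summing over suffixes as we did over
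prefixes gives $\Pr(u\ge y)\le2^{m-t+g+3-y}$, and hence $\E(u-m+t)^+\le g+4$.

The pair $(P_t,P''_t)$ determines $J$, $J''$ and $(J-J'')K/n$ modulo $1/8$. That
leaves at most $2^{u+3}$ values for $K$. These two prefixes end with the same wire,
so $H(P_t,P''_t)\le m+2t$. Thus
\[
 2m+t-g-5\le2H(\Gamma)-H(R_t)=H(J,J'',K)\le m+2t+\E u+3 .
\]
It follows that $\E u\ge m-t-g-8$, and so $\E(m-t-u)^+\le2g+12$. The code from
Step~1 now gives
\begin{equation}
 H(Y\mid R_t)=H(Y''\mid\Gamma)\le H(Y''\mid Y)\le4g+25.\label{eq:Y}
\end{equation}

\medskip
\emph{Step 3: the window is short.}
By Equation~\ref{eq:Y} and the count of suffixes,
\[
 H(R_t,Y)\le2m-t+5g+26 .
\]
The pair $(Y,Z)$ omits $t$ bits of $J$ and $m-s$ bits of $K$, so
$H(Y,Z)\ge m+s-t-2$. Since $R_t$ determines $Z$,
\[
 H(R_t\mid Y,Z)=H(R_t,Y)-H(Y,Z)\le m-s+5g+28 .
\]
Return to the path $\Gamma'$ of Step~1. It has the same distribution as $\Gamma$,
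and $Y'=Y$. The chain rule and Equation~\ref{eq:Z} give
\begin{align*}
 H(R_t,R'_t)&\le H(R_t,Y)+H(Z'\mid Z)+H(R'_t\mid Y',Z')\\
            &\le3m-s-t+14g+77 .
\end{align*}
By Equation~\ref{eq:vupper}, $\E v\le s+3$. Equation~\ref{eq:key} with $x=t$ then
gives $H(R_t,R'_t)\ge3m-2s-10$. Comparing the two bounds proves the theorem.
\end{proof}

\subsection{The Lower Bound}

\begin{definition}
A \textbf{gate stage} is a set of gates on disjoint pairs of registers. A
\textbf{twiddle stage} multiplies each register by a root of unity of its own. A
\textbf{staged circuit} is a root-of-unity circuit given as a sequence of such
stages.
\end{definition}

\begin{theorem}
For $e\ge0$, put
\[
 \tau(m,e)=\frac12\left\lfloor\frac{m-2}{112e+200}\right\rfloor .
\]
A root-of-unity circuit for the size-$n$ DFT with at most $n(m+e)/2$ gates has at
least $n\,\tau(m,e)$ costly multipliers. A staged circuit for it with at most $m+e$
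gate stages has at least $\tau(m,e)$ twiddle stages. Both statements hold for any
number of registers.
\label{thm:tradeoff}
\end{theorem}

\begin{proof}
Take the random path $\Gamma$ of Theorem~\ref{thm:routing}. Under either
hypothesis, $\E L\le m+e$.

First, we show that $L$ is usually close to $m$. From one input, the paths of
length at most $m-y$ reach at most $2^{m-y}$ outputs, because their strings of
choices are prefix-free. Since $K$ is uniform given $J$, we have
$\Pr(L\le m-y)\le2^{-y}$. Hence $\E(m-L)^+\le1$ and $\E(L-m)^+\le e+1$. Put
$g=\lfloor8e+8\rfloor$. Markov's inequality gives $\Pr(L>m+g)\le1/8$, and we also
have $\Pr(L<m-2)\le1/8$. So
\[
 \Pr(m-2\le L\le m+g)\ge3/4 .
\]

Second, put $\Delta=14g+88$, so that $\Delta\le112e+200$. Consider any $s\ge0$ and
$t=s+\Delta\le m-2$. Suppose $\Gamma$ were free between $s$ and $t$ with
probability at least $1/2$. Then with probability at least $1/4$ it would be free
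there and also satisfy $t\le L\le m+g$. It is always correct, and its ends are
uniform, so at least $n^2/4$ pairs would have such a path. This contradicts
Theorem~\ref{thm:window}.

Thus each of the $\lfloor(m-2)/\Delta\rfloor$ disjoint windows starting at
$s=0,\Delta,2\Delta,\dots$ contains a wire of nonzero angle with probability more
than $1/2$. The expected number of such wires on $\Gamma$ is at least $\tau(m,e)$.
If the circuit has $M$ costly multipliers, then at most $M$ wires have nonzero
angle, and Theorem~\ref{thm:routing}(b) bounds this expectation by $M/n$. In a
staged circuit, a path meets at most one multiplier in each twiddle stage.
\end{proof}

\subsection{A Matching Construction for Stages}

The bound on stages is attained by a known device, which turns multiplication by a
root of unity into a cyclic shift. It is used in fast integer
multiplication~\cite{ss,furer}, and in the form below it is the phase kickback of
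quantum computing~\cite{ksv}.

\begin{theorem}
Let $m\ge4$ and $0\le e\le m$. Among staged circuits for the size-$n$ DFT with at
most $m+e$ gate stages and any number of registers, the fewest twiddle stages is
$\Theta(m/(e+1))$. Among all staged circuits for it, the fewest stages in total is
$m+\Theta(\sqrt m)$. The upper bounds use only normalized butterflies and $n^{th}$
roots of unity.
\label{thm:stages}
\end{theorem}

\begin{proof}
At least one twiddle stage is needed, since $\omega\notin\KK$. At least $m$ gate
stages are needed, since each output depends on all inputs. With
Theorem~\ref{thm:tradeoff}, these facts give both lower bounds.

For the upper bounds, let $1\le h\le m$ and $Q=2^h$. Use $nQ$ registers $(w,d)$,
with $0\le w<n$ and $d$ taken modulo $Q$, and start with $a_j$ in register $(j,0)$.
Say that the registers \emph{encode} a vector $z$ if $(w,d)$ holds
$z_w\omega_Q^d/\sqrt Q$. Applying $h$ stages of normalized butterflies on the bits
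of $d$, followed by one twiddle stage, encodes the input.

A gate stage or twiddle stage on $z$ is carried out by applying it for every $d$ at
once. Multiplying $z_w$ by $\omega_Q^p$ takes no stage, since we need only rename
register $(w,d+p)$ as $(w,d)$. Now run the radix-$Q$ Cooley--Tukey algorithm on
$z$. It has $\lceil m/h\rceil$ passes of DFTs of size at most $Q$, with one twiddle
stage between consecutive passes. Compute these small DFTs by the radix-2
algorithm, whose twiddle factors are powers of $\omega_Q$. Finally, reverse the
encoding.

This circuit has $m+2h$ gate stages and $\lceil m/h\rceil+1$ twiddle stages. For
the first claim take $h=\lfloor e/2\rfloor$, or the plain radix-2 FFT if $e<2$. For
the second take $h=\lceil\sqrt m\,\rceil$.
\end{proof}

\begin{example}
A Hadamard gate on one qubit is a gate stage. A reversible classical gate renames
registers, and a diagonal gate with root-of-unity entries is a twiddle stage.
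Consider circuits of these gates, with clean ancillas and no measurements, for the
exact $m$-qubit quantum Fourier transform. By Theorem~\ref{thm:stages}, such a
circuit with $m+e\le2m$ Hadamard gates has $\Omega(m/(e+1))$ layers of diagonal
gates.
\end{example}

\section{Results for FLOP Counts}
\label{sec:results}

We use the customary tally, as in~\cite{hh}. A butterfly costs 4 FLOPs. A
multiplication costs nothing for a power of $i$, 4 FLOPs for a primitive eighth
root of unity, and 6 FLOPs for any other constant of modulus one.

\subsection{In-Place Programs}

\begin{definition}
An \textbf{in-place program} works on exactly $n$ registers. Each instruction
either replaces some two registers $(p,q)$ by $(p+q,p-q)$, or multiplies one
register by a constant of modulus one. It computes the DFT if the registers finally
hold $X(0),\dots,X(n-1)$ in some order.
\end{definition}

Nothing is assumed about the number, order or wiring of the instructions.
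Following~\cite{hh}, a member of the family has \textbf{shared twiddle factors} if
the two factors leaving each node differ by a power of $i$, so that they are
charged as one multiplication.

\begin{theorem}
Every in-place program for the size-$n$ DFT has the standard flowgraph. The lowest
FLOP count of these programs equals the lowest FLOP count of the members of the
family whose twiddle factors are shared $n^{th}$ roots of unity.
\label{thm:inplace}
\end{theorem}

\begin{proof}
A butterfly doubles the modulus of the determinant, and a multiplication preserves
it. So the program has exactly $nm/2$ butterflies, and Theorem~\ref{thm:unique}
makes it a member of the family. Merging consecutive multiplications does not raise
the cost. We may therefore assume that each node has one multiplier, applied
between its producer and its consumer.

Next we make all multipliers $n^{th}$ roots of unity. Consider numbers of modulus
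one up to multiplication by $n^{th}$ roots of unity. The two nodes created by a
butterfly have values of $c$ that agree up to sign, and we give the butterfly their
class. We give the inputs and outputs the class of 1. The class of each multiplier
is then the class of its consumer divided by the class of its producer.

Choose a representative $\rho$ of each class, with 1 representing its own class.
Replace each multiplier $u$ by
$u\,\rho(\text{producer})/\rho(\text{consumer})$. This rescales each butterfly and
leaves the outputs unchanged, and every new multiplier is an $n^{th}$ root of
unity. If $u$ was already one, the two classes are equal and $u$ is unchanged.
Otherwise $u$ cost 6 FLOPs, so its cost does not rise.

Conversely, take a member with shared twiddle factors. Each of its gates has
$x=\alpha p+\beta q$ and $y=(\gamma/\alpha)(\alpha p-\beta q)$, where
$\gamma/\alpha$ is a power of $i$. It is thus an in-place program of the same cost.
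\end{proof}

Table~\ref{tab:counts} combines Theorem~\ref{thm:inplace} with the minima reported
in~\cite{hh}. The numbers come from the SMT computations of that paper, which we
have not repeated. What is new is the class of programs for which they are optimal.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{FFT Size}&\textbf{Split-Radix}&\textbf{Best In-Place Program}\\ \hline
32&456&456\\ \hline
64&1160&1160\\ \hline
128&2824&2824\\ \hline
256&6664&6616\\ \hline
512&15368&at most 15128\\ \hline
\end{tabular}
\caption{FLOP Counts with Modulus-One Twiddle Factors and Arbitrary In-Place Wiring}
\label{tab:counts}
\end{table}

\subsection{Circuits with Extra Butterflies}

A natural way around Theorem~\ref{thm:inplace} is to run $m+e$ full stages of
butterflies and accept outputs scaled by $2^{e/2}$. Dividing each stage by $\sqrt2$
turns such a program into a unitary circuit. We therefore charge 4 FLOPs for each
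gate of a unitary circuit, leaving normalization free.

\begin{theorem}
Every root-of-unity circuit for the size-$n$ DFT costs at least
\[
 2nm+0.46\,n\sqrt{m-2}-7n
\]
FLOPs, even if only its gates and its costly multipliers are charged.
\end{theorem}

\begin{proof}
Write the number of gates as $n(m+e)/2$, where $e\ge0$ by
Theorem~\ref{thm:uniqueunitary}, and put $d=112e+200$. By
Theorem~\ref{thm:tradeoff}, the cost is at least
\[
 2n(m+e)+3n\left(\frac{m-2}{d}-1\right)
 =2nm+n\left(\frac d{56}+\frac{3(m-2)}d-\frac{200}{56}-3\right).
\]
The two terms containing $d$ sum to at least $2\sqrt{3(m-2)/56}$, which exceeds
$0.46\sqrt{m-2}$.
\end{proof}

Under the same tally the Walsh--Hadamard transform costs $2nm$ FLOPs, and this is
also what the entropy bound of~\cite{ailon} gives for the DFT.

\section{Conclusions and Future Work}
\label{sec:conclusions}

For bounded circuits and for unitary circuits, we showed that the minimum number of
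gates forces the standard flowgraph. The family of~\cite{hh} therefore contains an
optimal in-place program at every power-of-two size $n\ge8$. For root-of-unity
circuits with more gates, we showed that $e$ extra stages' worth of butterflies can
reduce the $\Theta(nm)$ twiddle factors of the FFT by a factor of at most $O(e+1)$,
up to an additive $O(n)$.

Three questions remain. First, the construction in Theorem~\ref{thm:stages} saves
stages by using many more registers, so it does not save FLOPs. We suspect that
root-of-unity circuits need $(2+\varepsilon)nm$ FLOPs for some fixed
$\varepsilon>0$, but we have proved an excess only of order $n\sqrt m$. Second,
Theorem~\ref{thm:routing}(c) relies on exact arithmetic with roots of unity. We do
not know whether the tradeoff holds for arbitrary multipliers of modulus one.
Finally, Theorem~\ref{thm:unique} covers bounded circuits only at the exact
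minimum. It would be useful to know how many extra gates such a circuit needs
before it can differ substantially from the FFT.

\begin{thebibliography}{99}

\bibitem{aaronson} S. Aaronson. Quantum computing and hidden variables.
\emph{Physical Review A}, 71:032325, 2005.

\bibitem{ailon} N. Ailon. A lower bound for Fourier transform computation in a
linear model over $2\times2$ unitary gates using matrix entropy. \emph{Chicago
Journal of Theoretical Computer Science}, 2013. arXiv:1305.4745.

\bibitem{ar} J. Alman and K. Rao. Faster Walsh--Hadamard and discrete Fourier
transforms from matrix non-rigidity. In \emph{Proc.\ STOC}, 2023. arXiv:2211.06459.

\bibitem{amy} M. Amy, M. Crawford, A. N. Glaudell, M. L. Macasieb, S. S. Mendelson
and N. J. Ross. Catalytic embeddings of quantum circuits. arXiv:2305.07720, 2023.

\bibitem{bernstein} D. J. Bernstein. The tangent FFT. In \emph{Proc.\ AAECC-17},
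pages 291--300, 2007.

\bibitem{ct} J. W. Cooley and J. W. Tukey. An algorithm for the machine calculation
of complex Fourier series. \emph{Mathematics of Computation}, 19:297--301, 1965.

\bibitem{furer} M. F\"urer. Faster integer multiplication. \emph{SIAM Journal on
Computing}, 39:979--1005, 2009.

\bibitem{hh} S. Haynal and H. Haynal. Generating and searching families of FFT
algorithms. \emph{Journal on Satisfiability, Boolean Modeling and Computation}, 7,
2011. arXiv:1103.5740.

\bibitem{hb} M. T. Heideman and C. S. Burrus. On the number of multiplications
necessary to compute a length-$2^n$ DFT. \emph{IEEE Transactions on Acoustics,
Speech, and Signal Processing}, 34:91--95, 1986.

\bibitem{jf} S. G. Johnson and M. Frigo. A modified split-radix FFT with fewer
arithmetic operations. \emph{IEEE Transactions on Signal Processing}, 55:111--119,
2007.

\bibitem{ksv} A. Yu. Kitaev, A. H. Shen and M. N. Vyalyi. \emph{Classical and
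Quantum Computation}. American Mathematical Society, 2002.

\bibitem{lvb} T. Lundy and J. Van Buskirk. A new matrix approach to real FFTs and
convolutions of length $2^k$. \emph{Computing}, 80:23--45, 2007.

\bibitem{morgenstern} J. Morgenstern. Note on a lower bound on the linear
complexity of the fast Fourier transform. \emph{Journal of the ACM}, 20:305--306,
1973.

\bibitem{openai} OpenAI. An explicit power saving for the exact discrete Fourier
transform. Preprint, github.com/openai/math, September 2026.

\bibitem{papa} C. H. Papadimitriou. Optimality of the fast Fourier transform.
\emph{Journal of the ACM}, 26:95--102, 1979.

\bibitem{ss} A. Sch\"onhage and V. Strassen. Schnelle Multiplikation gro{\ss}er
Zahlen. \emph{Computing}, 7:281--292, 1971.

\bibitem{tao} T. Tao. Sumset and inverse sumset theory for Shannon entropy.
\emph{Combinatorics, Probability and Computing}, 19:603--639, 2010.

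\bibitem{winograd} S. Winograd. \emph{Arithmetic Complexity of Computations}. SIAM,
1980.

\bibitem{yaoliu} Z. Yao and S. Liu. A numerical refinement of an exact discrete
Fourier transform bound. arXiv:2611.01257, 2026.

\bibitem{yavne} R. Yavne. An economical method for calculating the discrete Fourier
transform. In \emph{Proc.\ AFIPS Fall Joint Computer Conference}, pages 115--125,
1968.

\end{thebibliography}

\end{document}
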